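\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ham}{\operatorname{ham}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Single-Run Sensitivity Analysis and Empirical Bayes Inference with Many Hyperparameters:\\ Exact Minimax Limits under Analyticity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the prior in a Bayesian model belongs to an exponential family $\{\nu_h,\,h\in[-r,r]^k\}$ whose $k$ sufficient statistics are bounded by $d/k\ge1$, as when $k$ hyperparameters govern $d$ latent variables. We study Monte Carlo estimation, uniformly in $h$, of a posterior expectation $I_g(h)$ with $|g|\le1$, and of the marginal likelihood up to a constant. Reweighting a single run can require exponentially many draws. We assume that the posterior Laplace transform of the sufficient statistic has no zeros in the complex tube $\max_j|\Im z_j|<b$, and that $|I_g|\le1$ there. Fix $b$, $r$ and an integer $m\ge1$, and let $\rho=\tanh(\pi r/(4b))$. We prove that the minimax error for $I_g$, given $n$ independent posterior draws at $h=0$, tends to $\rho^m$ when $kd^{m-1}\ll n\ll kd^m$. For procedures that may sample exactly from the posterior under any adaptively chosen priors, and may evaluate the likelihood anywhere, it tends to $\rho^m$ when $k^m\ll n\ll k^{m+1}$. Hence, when $k$ is proportional to $d$ and $n$ is in this range, no form of tempering improves on the worst-case error of a single run, even by a constant factor. The single-run estimate is explicit, and it has finite-sample confidence bands for Markov chains with a spectral gap. For nearly maximizing the marginal likelihood from the draws of a single run, without likelihood values, $\exp\{(1+o(1))(\log d)^2/\log(1/\rho)\}$ draws are necessary and sufficient. Choosing the priors adaptively does not lower this exponent when $k$ is proportional to $d$. We verify the conditions for variable selection with bounded coefficients and weakly correlated predictors.
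\end{abstract}

\section{Introduction}

We study two Monte Carlo problems that arise when the prior in a Bayesian model depends on a hyperparameter. Let $\ell(\theta)$ be the likelihood of the data $y$, let $\{\nu_h,\,h\in\cH\}$ be a family of priors with $0\in\cH\subset\mathbb{R}^k$, and let $\nu_{h,y}$ be the posterior under $\nu_h$. Sensitivity analysis asks for the whole function $I_g(h)=\int g\,d\nu_{h,y}$. Empirical Bayes inference asks for the maximizer of $m_y(h)=\int\ell\,d\nu_h$ or, equivalently, of $B(h)=m_y(h)/m_y(0)$.

Both functions can be estimated from one Markov chain $\theta_1,\dots,\theta_n$ with invariant distribution $\nu_{0,y}$. With $f_h=d\nu_h/d\nu_0$, the usual estimates are
\begin{equation}\label{eq:is}
B_n(h)=\frac1n\sum_{i=1}^nf_h(\theta_i),\qquad
\hat I_g(h)=\frac{\sum_{i=1}^ng(\theta_i)f_h(\theta_i)}{\sum_{i=1}^nf_h(\theta_i)}.
\end{equation}
Doss and Park (2018) proved uniform consistency and functional central limit theorems for \eqref{eq:is}, for a fixed model as $n\to\infty$. They point out that the estimates are unstable far from the hyperparameter at which the chain is run. In a model with $d$ latent variables the difficulty is severe. Importance sampling typically needs a sample size exponential in a Kullback--Leibler divergence (Chatterjee and Diaconis, 2018), and here the divergence is of order $d$.

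The accepted remedy is to sample at many hyperparameters. This can be done by serial tempering (Geyer and Thompson, 1995), by separate runs on a grid (Buta and Doss, 2011; Papaspiliopoulos, Stumpf-F\'etizon and Weare, 2026), or by a chain on $(\theta,h)$ (Doss and Linero, 2024). A grid that covers $\cH$, however, has size exponential in $k$. We therefore ask how accurately the whole function $I_g(\cdot)$ can be computed by any method, and how much of that accuracy is lost by using one run.

We answer both questions for exponential families of priors with bounded sufficient statistics, under a condition that rules out phase transitions. The condition requires $m_y$ to have no zeros, and $I_g$ to be bounded, in a complex tube of fixed width. The width of the tube and the size of $\cH$ determine a number $\rho<1$. For each fixed $m\ge1$, the minimax value of $E\sup_h|\hat I(h)-I_g(h)|$ converges to exactly $\rho^m$ in the following ranges:
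\begin{equation}\label{eq:ranges}
\begin{aligned}
kd^{m-1}&\ll n\ll kd^m &&\text{for a single run of independent draws;}\\
k^m&\ll n\ll k^{m+1} &&\text{for unrestricted procedures.}
\end{aligned}
\end{equation}
Here $x\ll x'$ means $x/x'\to0$. At each of its $n$ steps, an unrestricted procedure may obtain an exact posterior draw under any prior it likes, or evaluate the likelihood at any point.

By the first line of \eqref{eq:ranges}, one run of polynomial length gives the entire sensitivity surface to any fixed accuracy. By the second, the most that any other method can gain is to replace $d$ by $k$. When each latent variable has its own hyperparameter, the two ranges coincide, and a single run is asymptotically minimax among all these procedures. It is then the estimate \eqref{eq:is} that has to be changed, and the draws can stay as they are.

Our estimate is a damped Taylor polynomial of \eqref{eq:is} in conformal coordinates. Its ingredients have a history. The first-order term is the covariance formula of local sensitivity analysis (see Giordano, Broderick and Jordan, 2018). Higher Taylor coefficients are estimated by Monte Carlo in lattice field theory (Allton et al., 2002). Barvinok (2016) approximates partition functions by truncating Taylor series, with exactly computed coefficients, in zero-free regions. Demanet and Townsend (2019) study extrapolation of an analytic function from noisy values on an interval. The closest Bayesian work is that of Xi et al.\ (2025), who show that tempered posterior expectations are analytic in one temperature parameter and extrapolate them numerically. Kolmogorov (2018) gives nearly matching bounds on the number of draws needed for one ratio of normalizing constants in a one-parameter family. We know of no earlier minimax result for the whole surface with a growing number of hyperparameters, and of no earlier result showing that a single run can be optimal.

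Section~2 contains the results. Theorem~\ref{thm:band} gives finite-sample bands for $I_g(\cdot)$ and $B(\cdot)$ from one Markov chain. Theorem~\ref{thm:main}, the main result, establishes \eqref{eq:ranges}. Theorem~\ref{thm:eb} treats the empirical Bayes problem. Section~3 illustrates the conditions on weakly dependent posteriors and on variable selection. The proofs are in the Appendix.

\section{Uniform Estimation of $I_g(\cdot)$ and $B(\cdot)$, and Its Limits}

In Section~2.1 we state the conditions and construct the estimates. In Section~2.2 we find the minimax error for posterior expectations, and in Section~2.3 we turn to the maximizer of $B$.

\subsection{Estimates and Confidence Bands from a Single Run}

Fix $r,b>0$ and let $\cH=[-r,r]^k$. Let $D\ge1$ and $d=kD$. A \textsl{frame} consists of a standard Borel space $\Theta$, a prior $\nu_0$, and measurable maps $T\colon\Theta\to[-D,D]^k$ and $g\colon\Theta\to[-1,1]$. It defines the priors
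\[
\nu_h(d\theta)=\exp\{h\cdot T(\theta)-A(h)\}\,\nu_0(d\theta),
\]
where $A(h)$ is the known log normalizing constant. In the typical case there are $d$ latent variables, and each $T_j$ is a sum over $D$ of them.

The likelihood $\ell\ge0$ satisfies $0<\int\ell\,d\nu_0<\infty$. Write $P=\nu_{0,y}$ and $P(f)=\int f\,dP$. For $z\in\mathbb{C}^k$ put
\[
Z(z)=P(e^{z\cdot T}),\qquad I_g(z)=P(ge^{z\cdot T})/Z(z),
\]
so that $B(h)=Z(h)e^{-A(h)}$. Let $S_b=\{z\in\mathbb{C}:|\Im z|<b\}$. We use three conditions.
\begin{itemize}
\item[A1] $Z$ has no zeros in $S_b^k$.
\item[A2] $|I_g|\le1$ on $S_b^k$.
\item[A3] The chain has a transition operator $K$ with invariant distribution $P$. For some integer $\tau\ge1$, $\|K^\tau f\|_2\le\|f\|_2/32$ for all $f\in L_2(P)$ with $P(f)=0$. The law of $\theta_1$ has a density with respect to $P$ whose $L_2(P)$ norm is at most $W$.
\end{itemize}
Condition A1, with $b$ independent of the dimension, is a multivariate form of the criterion of Yang and Lee (1952) for the absence of a phase transition. For binary $T_j$ it is the sector stability of Alimohammadi et al.\ (2021). Any other bound in A2 can be reduced to $1$ by rescaling $g$. Independent draws from $P$ satisfy A3 with $\tau=W=1$.

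Define
\[
a=\frac{\pi}{4b},\qquad \rho=\tanh(ar),\qquad \phi(\zeta)=a^{-1}\operatorname{artanh}\zeta .
\]
The map $\phi$ takes the unit disc conformally onto $S_b$, and $[-\rho,\rho]$ onto $[-r,r]$. We apply $\phi$ and $\tanh$ to vectors coordinatewise. For an integer $m\ge1$ and a function $f(t)=\sum_jf_jt^j$ analytic near $0$, let
\[
\Lambda[f(t)]=\sum_{j=0}^{m-1}(\rho^j-\rho^{2m-j})f_j .
\]

Choose $\alpha\in(0,1)$ and a mesh $\eta$ such that $1/\eta$ is a positive integer. Let $v(h)$ be a point of the grid $G_\eta=(\eta\mathbb{Z}\cap[-1,1])^k$ that is nearest, in each coordinate, to $\tanh(ah)/\rho$. Set
\[
M=\lceil k\log_2(3/\eta)+\log_2(W/\alpha)\rceil,\qquad N=\lfloor n/(2M)\rfloor .
\]
Cut the run into $2M$ consecutive blocks of length $N$, and keep the $M$ odd-numbered blocks, which we call batches. Let $\hat Z_i$ and $\hat I_i$ be defined as $Z$ and $I_g$ are, with $P$ replaced by the empirical distribution of batch $i$. Thus $\hat I_i$ is the estimate \eqref{eq:is} for that batch. Our estimates are
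\begin{equation}\label{eq:est}
\begin{aligned}
\tilde I_g(h)&=\operatorname*{median}_{i\le M}\ \Lambda\bigl[\hat I_i(\phi(t\,v(h)))\bigr],\\
\log\tilde B(h)&=\operatorname*{median}_{i\le M}\ \Lambda\bigl[\log\hat Z_i(\phi(t\,v(h)))\bigr]-A(h).
\end{aligned}
\end{equation}
They are well defined because $\hat Z_i(0)=1$. At a given $h$ the medians can be computed in $O(nm(k+m))$ operations on truncated power series, with no evaluation of the likelihood.

\begin{theorem}\label{thm:band}
There is a constant $C$, depending only on $b$ and $r$, for which the following holds. Assume A1--A3 and $n\ge C\tau M$, and let $\delta_n=(C^md^{m-1}\tau M/n)^{1/2}$. With probability at least $1-\alpha$,
\begin{align}
\sup_{h\in\cH}|\tilde I_g(h)-I_g(h)|&\le\rho^m+C\eta+\delta_n,\label{eq:bandI}\\
\sup_{h\in\cH}|\log\tilde B(h)-\log B(h)|&\le Cd(\rho^m+\eta)+\delta_n.\label{eq:bandB}
\end{align}
The bound \eqref{eq:bandB} does not require A2.
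\end{theorem}

When $b$, $\tau$ and $W$ are known, these are globally valid confidence bands. The weights in $\Lambda$ are classical in the approximation of bounded analytic functions (Babenko, 1958). Medians of batches are a standard device (see Lugosi and Mendelson, 2019).

\begin{remark}
The estimate \eqref{eq:is} fails under the same conditions. Let $T$ be uniform on $\{-1,1\}^k$, let $g$ be an independent fair sign, and let $\ell\equiv1$. Then $I_g\equiv0$, and A1 and A2 hold for $b\le\pi/2$. Take independent draws and $h=rT(\theta_1)$. The first draw has weight proportional to $e^{rk}$, while the other weights have expected sum $(n-1)(\cosh r)^k$. Hence $\sup_h|\hat I_g(h)-I_g(h)|\to1$ in probability whenever $n\ll(e^r/\cosh r)^k$.
\end{remark}

\subsection{The Minimax Error for Posterior Expectations}

A procedure knows the frame but not $\ell$, and it may be randomized. We compare two kinds.

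A \textsl{single-run procedure} receives $n$ independent draws from $P$, together with the value of $\ell$ at each draw.

An \textsl{unrestricted procedure} takes $n$ steps. At each step it names an arbitrary probability measure $\nu$ on $\Theta$, which may depend on everything seen so far. It receives an exact draw from the distribution proportional to $\ell\,d\nu$, together with the value of $\ell$ at that draw. (If $\int\ell\,d\nu$ is $0$ or $\infty$, it is told so instead.) The measure $\nu$ need not belong to the family. A mixture of the $\nu_h$ gives the target of serial tempering, and a point mass gives an evaluation of the likelihood. The class therefore includes every Monte Carlo or quadrature method that uses the likelihood only through $n$ of its values.

Define
\[
R_1(n)=\sup_{\text{frames}}\ \inf_{\hat I}\ \sup_{\ell}\ E\sup_{h\in\cH}|\hat I(h)-I_g(h)| .
\]
Here the frames have the given $k$ and $D$, the infimum is over single-run procedures, and $\ell$ ranges over the likelihoods satisfying A1 and A2. Define $R_*(n)$ in the same way with unrestricted procedures. We consider only estimates whose loss is measurable.

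\begin{theorem}\label{thm:main}
Fix $b$, $r$ and an integer $m\ge1$, and let $n,k,D\ge1$ vary along any sequence.
\begin{enumerate}
\item If $n/(kd^{m-1})\to\infty$, then $\limsup R_1(n)\le\rho^m$. If $n/(kd^m)\to0$, then $\liminf R_1(n)\ge\rho^m$.
\item If $n/k^m\to\infty$, then $\limsup R_*(n)\le\rho^m$. If $n/k^{m+1}\to0$, then $\liminf R_*(n)\ge\rho^m$.
\item Consequently, if $D$ stays bounded and $k^m\ll n\ll k^{m+1}$, then
\[
\lim R_1(n)=\lim R_*(n)=\Bigl(\tanh\frac{\pi r}{4b}\Bigr)^m .
\]
\end{enumerate}
The upper bound in Part~1 is attained by \eqref{eq:est}, truncated to $[-1,1]$, with $\eta$ and $\alpha$ tending to $0$ slowly enough. It is also attained when the draws come from a chain satisfying A3 with $\tau=O(1)$ and $\log W=O(k)$.
\end{theorem}

In terms of sample size, fix $\epsilon$ with $\rho^m<\epsilon<\rho^{m-1}$ for some $m\ge2$. The least $n$ that gives error $\epsilon$ is of order $kd^{m-1}$ for a single run, and of order $k^m$ for unrestricted procedures. The theorem does not identify the limits at the boundaries of the ranges \eqref{eq:ranges}.

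\begin{remark}
The reason for Part~3 is as follows. A form of degree $m$ in $k$ variables has about $k^m$ coefficients. Independent errors of size $k^{-(m+1)/2}$ in them add up to an error of order one somewhere in the cube. Wherever an observation is taken, it supplies on average only a bounded amount of Fisher information per coefficient. So about $k^{m+1}$ observations are needed. When $D$ is bounded, the spontaneous fluctuations of $T$ under a single posterior already supply information at this rate.
\end{remark}

\begin{remark}
Rapid mixing cannot replace A2. Let $b=\pi/4$, let $(x,\gamma)$ be uniform on $\{-1,1\}^{k+1}$ under $\nu_0$, and let $T=x$ and $g=\gamma$. For a uniformly random sign vector $u$, consider
\[
\ell=1\pm\tfrac12\gamma\,1\{u\cdot x>\rho k/2\}.
\]
Condition A1 holds, and every posterior can be sampled by rejection from its prior in at most three trials on average. A given $x$ lies in the indicated set with probability at most $e^{-\rho^2k/8}$. If $n\ll e^{\rho^2k/8}$, the trials therefore miss the set with probability tending to one, and reveal neither $u$ nor the sign. Yet $I_g(ru)\to\pm1/2$.
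\end{remark}

\subsection{The Number of Draws Needed to Maximize $B(\cdot)$}

In this subsection, procedures receive the draws but not the values of $\ell$. Say that a procedure \textsl{succeeds} if, for every $\ell$ satisfying A1, it returns $\hat h\in\cH$ such that
\begin{equation}\label{eq:success}
m_y(\hat h)\ge\tfrac34\max_{h\in\cH}m_y(h)
\end{equation}
with probability at least $3/4$. Let $n_1$ be the least $n$ for which every frame admits a successful single-run procedure. Let $n_*$ be the corresponding number when arbitrary priors may be chosen adaptively.

\begin{theorem}\label{thm:eb}
Fix $b$ and $r$. As $d\to\infty$, with any $k\le d$,
\[
\log n_1=(1+o(1))\frac{(\log d)^2}{\log(1/\rho)} .
\]
If $\log k/\log d\to1$, the same formula holds for $n_*$. Both statements remain true if \eqref{eq:success} is replaced by the requirement of estimating $\log B$ uniformly on $\cH$ to within a fixed $\epsilon\le1/8$.
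\end{theorem}

The cost is quasi-polynomial because $\log B$ can be of size $d$, so that the degree $m$ must be of order $\log d$. By \eqref{eq:bandB}, polynomially many draws give any fixed accuracy per latent variable. The theorem counts draws only. It makes no claim about the time needed to maximize $\tilde B$.

\section{Illustrations}

\subsection{Posteriors with Weak Pairwise Dependence}

Let $\theta=(s_1,\dots,s_d)$, and suppose that
\begin{equation}\label{eq:pair}
P(d\theta)\propto\exp\Bigl\{\sum_{i<j}U_{ij}(s_i,s_j)\Bigr\}\prod_i\mu_i(ds_i),\qquad
\lambda:=\max_i\sum_{j\ne i}\sup|U_{ij}|<1 .
\end{equation}
Here the $\mu_i$ are arbitrary probability measures, and $U_{ji}(s',s)=U_{ij}(s,s')$. Divide the coordinates into $k$ groups of size $D$. Let $T_j$ be the sum of $t_i(s_i)$ over group $j$, where $|t_i|\le1$.

\begin{theorem}\label{thm:pair}
Assume \eqref{eq:pair}. Choose $\varphi\in(0,\pi/2)$ so that $b:=\varphi-\lambda\tan\varphi>0$, as holds for all small $\varphi$. Then A1 holds. Moreover, A2 holds for every $g$ that depends on one coordinate and satisfies $|g|\le\cos\varphi$.
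\end{theorem}

Analyticity under weak interactions is classical (Israel, 1976), and our proof uses the induction on angles of Barvinok (2016). We include it to obtain the whole tube and an explicit bound on $I_g$.

Condition A3 also holds. Changing $s_j$ moves the conditional law of $s_i$ by at most $\sup|U_{ij}|$ in total variation, so Dobrushin's condition is satisfied. By Wu (2006), the random-scan Gibbs sampler then has spectral gap at least $(1-\lambda)/d$. Its operator is positive semidefinite, so we may take $\tau=\lceil4d/(1-\lambda)\rceil$, which is a bounded number of sweeps. If the chain starts from $\prod_i\mu_i$, we may take $W=e^d$.

\subsection{Variable Selection with One Inclusion Probability per Predictor}

Let $Y\sim\mathcal{N}(X\beta,\sigma^2I)$, where $\sigma$ is known and $X$ has columns $X_1,\dots,X_d$. Under the prior, predictor $i$ is included ($\gamma_i=1$) with probability $w_i$, independently of the others. An included coefficient is drawn from a fixed distribution on $[-\beta_*,\beta_*]$, and an excluded one is zero. Take $s_i=(\gamma_i,\beta_i)$ and $T_i=2\gamma_i-1$, so that $k=d$. Then $\cH$ consists of all priors in which each prior odds of inclusion is within a factor $e^{2r}$ of its reference value.

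The posterior has the form \eqref{eq:pair}, with $U_{ij}=-X_i^\top X_j\beta_i\beta_j/\sigma^2$, provided that
\[
\beta_*^2\sigma^{-2}\max_i\sum_{j\ne i}|X_i^\top X_j|<1 .
\]
Suppose the left side is bounded away from $1$. Fix $\epsilon>0$ and choose $m$ with $\rho^m<\epsilon\cos\varphi$. Apply Theorem~\ref{thm:band} to each $g=\gamma_i\cos\varphi$, at level $\alpha/d$. It shows that $O(d^m)$ Gibbs sweeps under the reference prior determine all $d$ posterior inclusion probabilities to within $\epsilon$, simultaneously for every prior in the $d$-dimensional set $\cH$.

The condition on the design is restrictive. We have not verified A1 and A2 for the $g$-prior or for latent Dirichlet allocation, the two examples of Doss and Park (2018). Also, our lower bounds concern the worst case over all likelihoods satisfying the conditions. A method that exploits a known formula for the likelihood may do better.

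\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For vectors, $\|z\|=\max_j|z_j|$. For functions, $\|\cdot\|$ is the supremum norm.

\section*{Proof of Theorem~\ref{thm:band}}

In this proof $c$ and $C$ depend only on $b$ and $r$. The tube is convex, so by A1 there is a holomorphic function $L=\log Z$ on it with $L(0)=0$. It is real at real points, and $\Re L(z)\le D\sum_j|z_j|$.

\medskip\noindent\textit{The approximation error.}
If $f$ is holomorphic on the unit disc, then
\begin{equation}\label{eq:rem}
f(\rho)-\Lambda[f]=\rho^m\sum_{j\ge0}f_j\rho^{|j-m|}.
\end{equation}
When $f$ is bounded, the sum is the average over the circle of $f(e^{i\vartheta})e^{-im\vartheta}$ times the Poisson kernel $\sum_{l\in\mathbb{Z}}\rho^{|l|}e^{il\vartheta}$. This kernel is positive and has average one. Hence
\begin{equation}\label{eq:bab}
|f|\le1\quad\Longrightarrow\quad|f(\rho)-\Lambda[f]|\le\rho^m .
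\end{equation}
By A2 and Cauchy's estimate, $I_g\circ\phi$ is Lipschitz on $\{\|\zeta\|\le\rho\}$ with constant $(1-\rho)^{-1}$. Also $\|\tanh(ah)-\rho v(h)\|\le\eta$. Therefore
\begin{equation}\label{eq:biasI}
\bigl|I_g(h)-\Lambda[I_g(\phi(t\,v(h)))]\bigr|\le\rho^m+C\eta .
\end{equation}

Next let $f(t)=L(\phi(tv))$, where $v\in\mathbb{C}^k$ and $\|v\|\le1$. Write $\operatorname{av}$ for the average over the circle $|t|=s<1$. Since $\operatorname{av}\Re f=0$, for $j\ge1$ we have
\[
|f_j|s^j\le2\operatorname{av}|\Re f|=4\operatorname{av}(\Re f)_+\le4D\sum_{l=1}^k\operatorname{av}|\phi(tv_l)|\le4\sqrt2\,bd .
\]
The last step uses Parseval's identity and the fact that the squared Taylor coefficients of $\phi$ sum to $\pi^2/(8a^2)=2b^2$. Letting $s\to1$ gives $|f_j|\le6bd$, and hence
\begin{equation}\label{eq:Lbound}
|L(\phi(\zeta))|\le6bd/(1-\|\zeta\|).
\end{equation}
So $L\circ\phi$ is Lipschitz on $\{\|\zeta\|\le\rho\}$ with constant $Cd$. Together with \eqref{eq:rem}, this gives
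\begin{equation}\label{eq:biasL}
\bigl|L(h)-\Lambda[L(\phi(t\,v(h)))]\bigr|\le Cd(\rho^m+\eta).
\end{equation}

\medskip\noindent\textit{One batch.}
Fix $v\in G_\eta$, and put $z_t=\phi(tv)$ and $w_t=e^{z_t\cdot T}/Z(z_t)$. By \eqref{eq:Lbound} and Cauchy's estimate, $|L(z)-z\cdot\nabla L(0)|\le Cd\|z\|^2$ for $\|z\|\le c$. The vector $\nabla L(0)$ is real, so the linear terms cancel in
\[
P(|w_t|^2)=\exp\{L(2\Re z_t)-2\Re L(z_t)\}.
\]
Thus we can choose $\delta=cd^{-1/2}\le1/4$ so that $P(|w_t|^2)\le2$ for $|t|\le2\delta$.

Let $e_0(t)$ and $e_1(t)$ be the batch averages of $w_t-1$ and of $gw_t-I_g(z_t)$. Both are holomorphic in $t$. Suppose first that the batch starts from $P$. By A3, the norm of $K^s$ on mean-zero functions is at most $32^{-\lfloor s/\tau\rfloor}$. Summing the covariances gives $E|e_j(t)|^2\le6\tau/N$ for $|t|\le2\delta$. Cauchy's formula on the circle $|t|=2\delta$ then gives
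\[
E\sup_{|t|\le\delta}|e_j(t)|^2\le24\tau/N .
\]
Let $\sigma^2=48\cdot2^{10}\tau/N$, and call the batch \textsl{bad} if $|e_0|$ or $|e_1|$ exceeds $\sigma$ somewhere in $|t|\le\delta$. This event has probability at most $2^{-10}$.

The assumption on $n$ ensures that $N\ge\tau$ and $\sigma\le1/2$. For a batch that is not bad, and $|t|\le\delta$,
\[
|\hat I_i(z_t)-I_g(z_t)|=\Bigl|\frac{e_1-I_g(z_t)e_0}{1+e_0}\Bigr|\le4\sigma,\qquad
|\log\hat Z_i(z_t)-L(z_t)|=|\log(1+e_0)|\le2\sigma .
\]
The $j$th Taylor coefficient of either difference is therefore at most $4\sigma\delta^{-j}$. Applying $\Lambda$ to either difference gives a number of modulus at most $8\sigma\delta^{-(m-1)}\le\delta_n$.

\medskip\noindent\textit{The median.}
We use the hitting argument of Ajtai, Koml\'os and Szemer\'edi (1987). Define
\[
Vf(\theta)=E\bigl[1\{(\theta_1,\dots,\theta_N)\text{ is bad}\}f(\theta_N)\mid\theta_1=\theta\bigr].
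\]
Then $V$ is a contraction of $L_2(P)$, and $\|V1\|_2\le1/32$. For $s\ge\tau$,
\[
\|VK^sf\|_2\le|P(f)|\,\|V1\|_2+\|K^s(f-P(f))\|_2\le\|f\|_2/16 .
\]
The probability that $j$ specified batches are all bad is the integral of $K^{s_0}VK^{s_1}\cdots VK^{s_j}1$ against the law of $\theta_1$, for some $s_0\ge0$ and $s_1,\dots,s_j\ge\tau$. It is at most $W16^{-j}$. So the probability that at least $M/2$ batches are bad is at most $2^MW16^{-M/2}=W2^{-M}$.

The grid has at most $(3/\eta)^k$ points. Hence, with probability at least $1-\alpha$, fewer than half of the batches are bad for every $v\in G_\eta$. On this event each median in \eqref{eq:est} is within $\delta_n$ of its population value, and \eqref{eq:biasI} and \eqref{eq:biasL} finish the proof. To obtain \eqref{eq:bandB} without A2, take $g=0$. \qed

\section*{Proof of Theorem~\ref{thm:main}}

All estimates are truncated to $[-1,1]$, which cannot increase their error.

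\medskip\noindent\textit{Upper bound in Part 1.}
For fixed $\eta$ and $\alpha$ we have $M=O(k)$, so $\delta_n\to0$. By Theorem~\ref{thm:band}, the expected error is at most $\rho^m+C\eta+2\alpha+o(1)$. Now let $\eta,\alpha\to0$.

\medskip\noindent\textit{Upper bound in Part 2.}
We use two classical facts about a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ (see Rahman and Schmeisser, 2002). Its derivative is bounded by $j^2$ there, by Markov's inequality. It is bounded by $(1+\sqrt2)^j$ on the unit disc, by Bernstein's inequality, and so its coefficients are at most $3^j$.

Expand $I_g\circ\phi=\sum_jF_j$ in homogeneous polynomials. By A2, $|F_j|\le1$ on the cube $[-1,1]^k$, over which all suprema in this part are taken. Fix $0<\delta\le\min(\rho,1/6)$. Let $X_1,\dots,X_n$ be independent with the product arcsine distribution $\mu$ on the cube. Draw $\theta_i$ from the posterior at $h=\phi(\delta X_i)$. Then $E[g(\theta_i)\mid X_i]=f(X_i)$, where $f=\sum_j\delta^jF_j$.

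Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto the polynomials of degree less than $m$, and let $\Pi(x,x')$ be its kernel. Products of Chebyshev polynomials give an orthonormal basis of its range. The basis has at most $(k+1)^{m-1}$ elements, each bounded by $2^{(m-1)/2}$. So $|\Pi(x,x')|$ and $\int\Pi(x,x')^2\mu(dx')$ are both at most $(4k)^{m-1}$. Put $\hat f(x)=n^{-1}\sum_ig(\theta_i)\Pi(x,X_i)$. By Bernstein's inequality for sums, for $\epsilon\le1$,
\[
\Pr\{|\hat f(x)-\Pi f(x)|>\epsilon\}\le2\exp\{-n\epsilon^2/(4(4k)^{m-1})\}.
\]
If $p$ has degree less than $m$, Markov's inequality on the segments from $x$ to $\pm x'$ gives $|\nabla p(x)\cdot x'|\le2m^2\|p\|$ for $x,x'$ in the cube. Hence $\|p\|$ is at most twice the maximum of $|p|$ on $G_{1/(2m^2)}$, a set of at most $(6m^2)^k$ points. Since $n/k^m\to\infty$, a union bound gives $\|\hat f-\Pi f\|=o_P(1)$, uniformly over frames and likelihoods.

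For $|t|<1$, let $N_t$ multiply each product Chebyshev polynomial of total degree $l$ by $t^l$. In the coordinates $x_i=\cos\vartheta_i$ this is convolution with a product of Poisson kernels, so it does not increase the supremum norm. Thus $t\mapsto N_tF_j(x)$ is a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$. The sum of its first $m$ coefficients is $\Pi F_j(x)$, and so $\|\Pi F_j\|\le m3^j$. Since $\Pi F_j=F_j$ for $j<m$,
\[
\Bigl\|\hat f-\sum_{j<m}\delta^jF_j\Bigr\|\le2m(3\delta)^m+o_P(1).
\]
Let $\hat f_j$ be the homogeneous part of $\hat f$ of degree $j$. The coefficient bound, applied along lines through the origin, gives $\|\delta^{-j}\hat f_j-F_j\|\le2m9^m\delta+o_P(1)$ for $j<m$. By \eqref{eq:bab}, the estimate
\[
\sum_{j<m}(\rho^j-\rho^{2m-j})\,\delta^{-j}\hat f_j\bigl(\tanh(ah)/\rho\bigr)
\]
has uniform error at most $\rho^m+2m^29^m\delta+o_P(1)$. Now let $\delta\to0$.

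\medskip\noindent\textit{Two lemmas for the lower bounds.}
Assouad's lemma loses a constant factor, so we need a sharper form. Write $\ham$ for Hamming distance on $\{-1,1\}^J$, and $u^l$ for $u$ with its $l$th sign reversed. Let $\pi_J$ be the uniform distribution. We use two known inequalities. The logarithmic Sobolev inequality (Gross, 1975) states that, under $\pi_J$,
\[
E[f^2\log f^2]-E[f^2]\log E[f^2]\le\tfrac12\sum_lE\bigl(f(u)-f(u^l)\bigr)^2 .
\]
Marton's (1986) inequality states that any distribution $\mu$ can be coupled with $\pi_J$ so that the expected Hamming distance is at most $(J\,\KL(\mu\|\pi_J)/2)^{1/2}$. The use of a logarithmic Sobolev inequality to bound mutual information appears in Aras et al.\ (2019).

\begin{lemma}\label{lem:assouad}
Let $u\sim\pi_J$, and given $u$ let the observation $O$ have law $Q_u$. Let $\pi_J(\cU)\ge1-\epsilon$. Suppose that the functions $f_u$ satisfy $\|f_u-f_{u'}\|\ge2\Delta\ham(u,u')/J$ for all $u,u'$. Put $\beta=J^{-1}\sum_lE\,\KL(Q_u\|Q_{u^l})$. Then every estimate $\hat f$ based on $O$ satisfies
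\[
E\bigl[1_{\cU}(u)\,\|\hat f-f_u\|\bigr]\ge\Delta(1-\beta^{1/2}-2\epsilon).
\]
\end{lemma}

\begin{proof}
Let $\mu_O$ be the law of $u$ given $O$, and let $q_u$ be the density of $Q_u$ with respect to a common measure. Apply the logarithmic Sobolev inequality to $u\mapsto q_u(o)^{1/2}$, and integrate over $o$. Since $\int(q_u^{1/2}-q_{u'}^{1/2})^2\le\KL(Q_u\|Q_{u'})$, we obtain $E\,\KL(\mu_O\|\pi_J)\le J\beta/2$.

Apply Marton's inequality to $\mu_O$ and to its image under $u\mapsto-u$, and glue the two couplings along $\pi_J$. This gives $u$ and $u'$, each with law $\mu_O$ given $O$, such that
\[
E[\ham(u,-u')\mid O]\le(2J\,\KL(\mu_O\|\pi_J))^{1/2}.
\]
As $\ham(u,u')=J-\ham(u,-u')$, Jensen's inequality yields $E\ham(u,u')\ge J(1-\beta^{1/2})$. By the triangle inequality,
\[
2E\bigl[1_{\cU}(u)\|\hat f-f_u\|\bigr]\ge E\bigl[1_{\cU}(u)1_{\cU}(u')\|f_u-f_{u'}\|\bigr]\ge2\Delta(1-\beta^{1/2}-2\epsilon).\qedhere
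\]
\end{proof}

In all the lower bounds we may assume that $D\ge a$. If $D<a$, put $l=\lceil a\rceil$ and start from a frame with $\lfloor k/l\rfloor$ statistics $T'_j$ bounded by $lD$. Form $T$ by repeating each $T'_j/l$ exactly $l$ times and padding with zeros. Then $z\cdot T=z'\cdot T'$, where $z'$ is the vector of block averages of $z$. The map $z\mapsto z'$ takes the tube onto the smaller tube, and $\cH$ onto the smaller cube, so lower bounds transfer. In this case our hypotheses force $k\to\infty$, and $k$ and $d$ change only by bounded factors.

Let $s\le D/a$ be a positive integer. Attach $s$ signs $x_{j1},\dots,x_{js}$ to hyperparameter $j$, and put
\begin{equation}\label{eq:signs}
T_j=a\sum_{i\le s}x_{ji},\qquad \zeta_{ji}(z)=\tanh(az_j).
\end{equation}
If $x$ is uniform and $\psi$ is a polynomial that is affine in each variable, then
\begin{equation}\label{eq:tilt}
E[\psi(x)e^{z\cdot T}]=\psi(\zeta(z))\prod_j\cosh^s(az_j).
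\end{equation}
For $z\in S_b^k$ the product is nonzero and $\|\zeta(z)\|<1$.

\begin{lemma}\label{lem:reduce}
Let $\psi_u$, $u\in\{-1,1\}^J$, be real multiaffine polynomials in $x$ such that, for all $u,u'$,
\[
\sup_{h\in\cH}|\psi_u(\zeta(h))-\psi_{u'}(\zeta(h))|\ge2\Delta\ham(u,u')/J .
\]
Suppose that $|\psi_u|\le1$ on the closed unit polydisc for all $u$ in a set $\cU$ with $\pi_J(\cU)\ge1-\epsilon$. Let
\[
\mathcal{E}_u(x)=J^{-1}\sum_l\bigl(\psi_u(x)-\psi_{u^l}(x)\bigr)^2 .
\]
Suppose that, for every $u$, the average of $\mathcal{E}_u$ over sign vectors $x$ is at most $\mathcal{E}_1$, and its maximum is at most $\mathcal{E}_*$. Then for every $\kappa\in(0,1)$,
\[
R_1(n)\ge\kappa^2\Delta\Bigl(1-\frac{(2n\mathcal{E}_1)^{1/2}}{1-\kappa}-2\epsilon\Bigr),\qquad
R_*(n)\ge\kappa^2\Delta\Bigl(1-\frac{(2n\mathcal{E}_*)^{1/2}}{1-\kappa}-2\epsilon\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\theta=(x,\gamma,\omega)$, where $\gamma$ is a sign and $\omega\in\{1,\dots,\Omega\}$. Let $\nu_0$ be uniform, let $g=\gamma$, and define $T$ by \eqref{eq:signs}. The coordinate $\omega$ serves to make exact likelihood values no more informative than draws. Given $u\sim\pi_J$, let the $\xi(x,\omega)$ be independent signs with means $\kappa[\psi_u(x)]$, where $[\cdot]$ denotes truncation to $[-1,1]$. Put
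\[
\ell(x,\gamma,\omega)=1+\kappa\gamma\,\xi(x,\omega).
\]
Under $P$ the pair $(x,\omega)$ is uniform, so A1 holds by \eqref{eq:tilt}. Moreover $I_g(z)=\kappa\bar\xi(\zeta(z))$, where $\bar\xi$ is the multiaffine polynomial that equals $\Omega^{-1}\sum_\omega\xi(x,\omega)$ on sign vectors.

Let $\Omega\to\infty$ with everything else fixed. For $u\in\cU$, the finitely many coefficients of $\bar\xi$ converge in probability to those of $\kappa\psi_u$. So, with probability tending to one, A2 holds and $I_g$ is uniformly within $o(1)$ of $f_u:=\kappa^2\psi_u\circ\zeta$. The worst-case error of any procedure is therefore at least $E[1_{\cU}(u)\|\hat I-f_u\|]-o(1)$, where the $o(1)$ does not depend on the procedure.

Any procedure can be simulated by looking at entries of $\xi$ one at a time. A draw from $P$, with its likelihood value, takes one look at a uniformly chosen $(x,\omega)$. A draw under an arbitrary prior $\nu$ is obtained by proposing from $\nu$ and accepting with probability $\ell/2\ge(1-\kappa)/2$. This takes at most $2/(1-\kappa)$ looks on average.

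Let $Q_u$ be the law, given $u$, of the full record of the simulation, and let $x_t$ be the sign vector at look $t$. Two signs with means $\kappa p$ and $\kappa p'$, where $|p|,|p'|\le1$, have divergence at most $(p-p')^2/(1-\kappa^2)$. A repeated look contributes nothing. By the chain rule,
\[
\KL(Q_u\|Q_{u^l})\le(1-\kappa)^{-1}E\Bigl[\sum_t\bigl(\psi_u(x_t)-\psi_{u^l}(x_t)\bigr)^2\Bigm|u\Bigr].
\]
Thus $\beta\le2n\mathcal{E}_*/(1-\kappa)^2$ for unrestricted procedures. For a single run the $x_t$ are uniform, and the same bound holds with $\mathcal{E}_1$. These bounds do not involve $\Omega$. Apply Lemma~\ref{lem:assouad} and let $\Omega\to\infty$.
\end{proof}

\medskip\noindent\textit{Lower bound in Part 1.}
The hypothesis forces $d\to\infty$. Take $s=\lfloor D/a\rfloor$, so that the number $ks$ of signs is of order $d$. Suppose first that $k\ge2$, and let $J=\lfloor k/2\rfloor$. For $j\le J$, let $\bar x_j$ be the average of the signs attached to hyperparameter $j$. From the remaining signs form $m-1$ disjoint groups of size $\lfloor ks/(2m)\rfloor$, and let $\chi(x)$ be the product of their averages. Define
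\[
\psi_u(x)=\chi(x)\,J^{-1}\sum_{j\le J}u_j\bar x_j .
\]
This is multiaffine and bounded by $1$ on the polydisc, so we may take $\epsilon=0$.

Choose $h_j=ru_j$ for $j\le J$ and $h_j=r$ otherwise. At this point $\psi_u-\psi_{u'}=2\rho^m\ham(u,u')/J$, so we may take $\Delta=\rho^m$. We may also take
\[
\mathcal{E}_1=4J^{-2}s^{-1}\lfloor ks/(2m)\rfloor^{-(m-1)}=O\bigl(1/(kd^m)\bigr).
\]
If $k=1$, take $J=1$, let $\bar x_1$ be the average of $\lfloor s/2\rfloor$ signs, and form $\chi$ from the others. Evaluating at $h=r$ gives the same $\Delta$, and $\mathcal{E}_1$ has the same order. In both cases Lemma~\ref{lem:reduce} gives $\liminf R_1(n)\ge\kappa^2\rho^m$. Let $\kappa\to1$.

\medskip\noindent\textit{Lower bound in Part 2.}
An unrestricted procedure could defeat the preceding example by sampling only where $\chi=1$. We prevent this by superposing many such examples, in such a way that every sign vector carries the same total information. We use Hadamard matrices, in the spirit of the extremal forms of Bohnenblust and Hille (1931).

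The hypothesis forces $k\to\infty$. Take $s=1$ and $q=\lfloor k/2\rfloor$. Since $n/k^{m+1}\to0$, we can choose a power of two $p$ such that
\[
p/k\to0,\qquad n/(k^2p^{m-1})\to0 .
\]
Select disjoint blocks of signs: $x^{(0)}$ of length $q$, and $x^{(1)},\dots,x^{(m-1)}$ of length $p$. Let $H_1,\dots,H_p$ be the rows of a $p\times p$ Hadamard matrix. For $l\in\{1,\dots,p\}^{m-1}$ put
\[
\chi_l(x)=\prod_{i=1}^{m-1}\frac{H_{l_i}\cdot x^{(i)}}{p}.
\]
When $m=1$ there is one index $l$, and $\chi_l=1$. By orthogonality of the rows, for every complex $x$ with $\|x\|\le1$,
\begin{equation}\label{eq:had}
\sum_l|\chi_l(x)|^2=\prod_{i=1}^{m-1}\Bigl(p^{-1}\sum_{j\le p}|x^{(i)}_j|^2\Bigr)\le1 .
\end{equation}
Let $J=qp^{m-1}$ and $\kappa\in(0,1)$. For $u=(u_{jl})\in\{-1,1\}^J$ define
\[
\psi_u(x)=\frac{\kappa}{q}\sum_{j\le q}x^{(0)}_j\sum_lu_{jl}\chi_l(x).
\]
We check the three inputs of Lemma~\ref{lem:reduce}.

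First, $|\psi_u(x)|\le\kappa\Phi_u(x)$ on the polydisc, where $\Phi_u(x)=q^{-1}\sum_j|\sum_lu_{jl}\chi_l(x)|$. For fixed $x$ and uniform $u$, the $q$ terms are independent. By \eqref{eq:had} and Hoeffding's inequality, each has mean at most $1$ and is sub-Gaussian with an absolute constant. So $\Pr\{\Phi_u(x)>1+\delta\}\le e^{-c\delta^2q}$ for an absolute $c>0$.

For $0<\delta<1/m$, the polydisc in the variables $x^{(1)},\dots,x^{(m-1)}$ has a $\delta$-net with at most $(3/\delta)^{2pm}$ points. As $p/q\to0$, with probability tending to one we have $\Phi_u\le1+\delta$ on the net. The function $\Phi_u$ is a seminorm in each block separately. Changing one block at a time therefore gives
\[
\sup\Phi_u\le1+\delta+m\delta\sup\Phi_u .
\]
For small $\delta$ this implies $\sup\Phi_u\le1/\kappa$. So we may take $\epsilon=o(1)$.

Second, fix $l$, and choose the vertex $h$ of $\cH$ at which $\zeta^{(i)}=\rho H_{l_i}$ for $i\ge1$ and $\zeta^{(0)}_j=\rho u_{jl}$. There $\chi_l=\rho^{m-1}$, and $\chi_{l'}=0$ for $l'\ne l$. Hence
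\[
\psi_u(\zeta(h))-\psi_{u'}(\zeta(h))=2\kappa\rho^mq^{-1}\#\{j:u_{jl}\ne u'_{jl}\}.
\]
The maximum over $l$ is at least the average, which is $2\kappa\rho^m\ham(u,u')/J$. So we may take $\Delta=\kappa\rho^m$.

Third, by \eqref{eq:had}, at every sign vector $x$,
\[
\mathcal{E}_u(x)=\frac{4\kappa^2}{Jq^2}\sum_{j\le q}\sum_l\chi_l(x)^2\le\frac{4}{q^2p^{m-1}} .
\]
Thus $n\mathcal{E}_*\to0$. Lemma~\ref{lem:reduce} gives $\liminf R_*(n)\ge\kappa^3\rho^m$, and we let $\kappa\to1$.

Part~3 follows from Parts~1 and~2. \qed

\section*{Proof of Theorem~\ref{thm:eb}}

An estimate of $\log B$ with uniform error at most $1/8$ yields a point satisfying \eqref{eq:success}, because $e^{-1/4}>3/4$. It therefore suffices to prove the upper bound for estimation from a single run, and the lower bounds for \eqref{eq:success}.

\medskip\noindent\textit{Upper bound.}
In \eqref{eq:bandB} take $\alpha=1/4$, $1/\eta=\lceil3Cd/\epsilon\rceil$ and $m=\lceil\log(3Cd/\epsilon)/\log(1/\rho)\rceil$. The error is at most $\epsilon$ once $n\ge9C^md^{m-1}M/\epsilon^2$. Since $M=O(d\log d)$, the logarithm of this number is $(1+o(1))(\log d)^2/\log(1/\rho)$.

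\medskip\noindent\textit{Lower bounds.}
Let $\theta=x$ be uniform under $\nu_0$, with $T$ as in \eqref{eq:signs}. Take $s=\lfloor D/a\rfloor$ for a single run, and $s=1$ in the adaptive case. The number $S=ks$ of signs is then of order $d$ or $k$, respectively. Let $m$ be the largest odd integer such that $p=\lfloor S/m\rfloor$ satisfies $p\rho^m\ge4$. Then
\[
m\sim\log S/\log(1/\rho),\qquad\log p\sim\log S .
\]
Select $mp$ of the signs, and let $C_1,\dots,C_p$ be a uniformly random partition of them into sets of size $m$. Averaging over the partition, define
\[
f(x)=E\prod_{i=1}^p\Bigl(1+\tfrac12\prod_{j\in C_i}x_j\Bigr).
\]
This polynomial is symmetric and multiaffine in the selected variables, and $f(t,\dots,t)=(1+t^m/2)^p$. The Grace--Walsh--Szeg\H{o} theorem (see Rahman and Schmeisser, 2002) says that, when all the variables lie in a disc, such a polynomial takes a value that it also takes at some $(t,\dots,t)$ with $t$ in that disc. So $f$ has no zeros in the unit polydisc.

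On sign vectors, $f\ge2^{-p}$ and $f$ has average $1$. For a sign vector $u$ let $\ell_u(x)=f(ux)$, where the product is coordinatewise. By \eqref{eq:tilt}, $\ell_u$ satisfies A1, and its marginal likelihood is $B_u(h)=f(u\zeta(h))$. Let $u$ be uniform on $\pm(1,\dots,1)$ for a single run, and uniform on all sign vectors in the adaptive case. In both cases
\[
\max_hB_u(h)=B^*:=(1+\rho^m/2)^p\ge3 .
\]

No $h$ satisfies \eqref{eq:success} for both $u$ and $-u$. To see this, fix the partition. Since $m$ is odd, the two products have the form $\prod(1+c_i/2)$ and $\prod(1-c_i/2)$, with $|c_i|\le\rho^m$. Each is at most $B^*$. Their product is at most $1$, so one of them is at most $1$. Averaging gives $B_u(h)+B_{-u}(h)\le B^*+1<\frac32B^*$.

We next bound the information in one draw. In $f$, each monomial of degree $mj$ in the selected variables has coefficient $2^{-j}\binom pj/\binom{mp}{mj}$, and there are no other monomials. Since $\binom{mp}{mj}\ge\binom pj^m$, for uniform $x$ we have
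\[
E(f-1)^2=\sum_{j=1}^p4^{-j}\binom pj^2\Big/\binom{mp}{mj}\le p^{2-m}+4^{-p}.
\]
For $t\ge2^{-p}$ we have $t-1-\log t\le4p(t-1)^2$, as is seen by treating $t\ge1/2$ and $t<1/2$ separately. Hence
\[
E(f-1-\log f)\le\epsilon_0:=4p(p^{2-m}+4^{-p}).
\]

Let $Q_u$ be the law of the record of the procedure under $\ell_u$, and let $Q_0$ be its law under $\ell\equiv1$. A step with prior $\nu$ contributes to $\KL(Q_0\|Q_u)$ the amount
\[
\log\int\ell_u\,d\nu-\int\log\ell_u\,d\nu\le\int(\ell_u-1-\log\ell_u)\,d\nu .
\]
For a single run $\nu$ is uniform, and this is at most $\epsilon_0$. In the adaptive case, the priors chosen under $Q_0$ do not depend on $u$, and $ux$ is uniform for each $x$. So the average over $u$ is again at most $\epsilon_0$. Thus $E\,\KL(Q_0\|Q_u)\le n\epsilon_0$.

Under $Q_0$, the output satisfies \eqref{eq:success} for $\ell_u$ with probability at most $1/2$, on average over $u$. By Pinsker's inequality, the average probability of success under $Q_u$ is at most $1/2+(n\epsilon_0/2)^{1/2}$. A successful procedure therefore has $n\ge1/(8\epsilon_0)$. Finally,
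\[
\log(1/\epsilon_0)\sim m\log p\sim(\log S)^2/\log(1/\rho),
\]
which proves both lower bounds. \qed

\section*{Verification of A1 and A2 for Pairwise Models (Theorem~\ref{thm:pair})}

For $V\subset\{1,\dots,d\}$, call $f=(f_i)_{i\in V}$ \textsl{admissible} if each $f_i$ is a bounded measurable complex function of $s_i$ with $|\Im f_i|\le b$. Put $Z_\emptyset=1$ and
\[
Z_V(f)=\int\exp\Bigl\{\sum_{i<j,\ i,j\in V}U_{ij}+\sum_{i\in V}f_i\Bigr\}\prod_{i\in V}d\mu_i .
\]
For $i\in V$ we have $Z_V(f)=\int w_i\,d\mu_i$, where
\[
w_i(s)=e^{f_i(s)}\,Z_{V\setminus\{i\}}\bigl((f_j+U_{ij}(s,\cdot))_{j}\bigr).
\]
We claim that, for every admissible $f$ and every $i\in V$, the values of $w_i$ are nonzero and lie in a sector of opening $2\varphi$.

Suppose the claim holds for $V$. Then $|Z_V(f)|\ge\cos\varphi\int|w_i|\,d\mu_i>0$. For a real function $v$ of $s_i$ with $|v|\le1$, the ratio $\langle v\rangle=\int vw_i\,d\mu_i/\int w_i\,d\mu_i$ satisfies
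\begin{equation}\label{eq:angle}
|\langle v\rangle|\le1/\cos\varphi,\qquad|\Im\langle v\rangle|\le\tan\varphi .
\end{equation}
The first bound is immediate. For the second, write $\langle v\rangle=(w_+-w_-)/(w_++w_-)$, where $w_\pm=\int(1\pm v)w_i\,d\mu_i$ lie in the sector. If one of them is zero, the ratio is real. Otherwise let $\vartheta\le2\varphi$ be the angle between them. Then
\[
|\Im\langle v\rangle|=\frac{2|w_+||w_-|\sin\vartheta}{|w_+|^2+|w_-|^2+2|w_+||w_-|\cos\vartheta}\le\frac{\sin\vartheta}{1+\cos\vartheta}\le\tan\varphi .
\]

We prove the claim by induction on $|V|$. By the induction hypothesis, $Z_{V\setminus\{i\}}$ does not vanish on the convex set of admissible functions, so it has a continuous logarithm there. Adding the real functions $U_{ij}(s,\cdot)$ preserves admissibility. Given $s$ and $s'$, interpolate linearly between $(f_j+U_{ij}(s',\cdot))_j$ and $(f_j+U_{ij}(s,\cdot))_j$. Along this segment the derivative of $\log Z_{V\setminus\{i\}}$ is
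\[
\sum_{j\in V\setminus\{i\}}\bigl\langle U_{ij}(s,\cdot)-U_{ij}(s',\cdot)\bigr\rangle .
\]
By \eqref{eq:angle}, its imaginary part is at most $2\lambda\tan\varphi$ in modulus. Hence $\Im\log w_i$ oscillates by at most $2b+2\lambda\tan\varphi=2\varphi$, which proves the claim.

Finally, take $V=\{1,\dots,d\}$ and $f_i=z_jt_i$ for $i$ in group $j$. This is admissible when $z\in S_b^k$, and $Z(z)=Z_V(f)/Z_V(0)$. So A1 holds, and the first bound in \eqref{eq:angle} gives A2. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Ajtai, M., Koml\'os, J. and Szemer\'edi, E. (1987). Deterministic simulation in LOGSPACE. \textit{Proc.\ 19th ACM Symposium on Theory of Computing}.

Alimohammadi, Y., Anari, N., Shiragur, K. and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. \textit{Proc.\ 53rd ACM Symposium on Theory of Computing}.

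Allton, C.~R. et al.\ (2002). QCD thermal phase transition in the presence of a small chemical potential. \textit{Physical Review D} \textbf{66} 074507.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T.~A. (2019). A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \textit{Proc.\ IEEE International Symposium on Information Theory}.

Babenko, K.~I. (1958). Best approximations to a class of analytic functions. \textit{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} \textbf{22} 631--640.

Barvinok, A. (2016). \textit{Combinatorics and Complexity of Partition Functions}. Springer.

Bohnenblust, H.~F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. \textit{Annals of Mathematics} \textbf{32} 600--622.

Buta, E. and Doss, H. (2011). Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis. \textit{The Annals of Statistics} \textbf{39} 2658--2685.

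Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \textit{The Annals of Applied Probability} \textbf{28} 1099--1135.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \textit{Foundations of Computational Mathematics} \textbf{19} 297--331.

Doss, H. and Linero, A. (2024). Scalable empirical Bayes inference and Bayesian sensitivity analysis. \textit{Statistical Science} \textbf{39}.

Doss, H. and Park, Y. (2018). An MCMC approach to empirical Bayes inference and Bayesian sensitivity analysis via empirical processes. \textit{The Annals of Statistics} \textbf{46}. arXiv:1807.02191.

Geyer, C.~J. and Thompson, E.~A. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. \textit{Journal of the American Statistical Association} \textbf{90} 909--920.

Giordano, R., Broderick, T. and Jordan, M.~I. (2018). Covariances, robustness, and variational Bayes. \textit{Journal of Machine Learning Research} \textbf{19}.

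Gross, L. (1975). Logarithmic Sobolev inequalities. \textit{American Journal of Mathematics} \textbf{97} 1061--1083.

Israel, R.~B. (1976). High-temperature analyticity in classical lattice systems. \textit{Communications in Mathematical Physics} \textbf{50} 245--257.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. \textit{Proc.\ 31st Conference on Learning Theory}. arXiv:1608.04223.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \textit{Foundations of Computational Mathematics} \textbf{19} 1145--1190.

Marton, K. (1986). A simple proof of the blowing-up lemma. \textit{IEEE Transactions on Information Theory} \textbf{32} 445--446.

Papaspiliopoulos, O., Stumpf-F\'etizon, T. and Weare, J. (2026). Functional estimation of the marginal likelihood. arXiv:2602.07148.

Rahman, Q.~I. and Schmeisser, G. (2002). \textit{Analytic Theory of Polynomials}. Oxford University Press.

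Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \textit{The Annals of Probability} \textbf{34} 1960--1989.

Xi, M., Shen, Z., Riabiz, M., Chopin, N. and Oates, C.~J. (2025). Extrapolation of tempered posteriors. arXiv:2509.12173.

Yang, C.~N. and Lee, T.~D. (1952). Statistical theory of equations of state and phase transitions.\ I. \textit{Physical Review} \textbf{87} 404--409.

\endgroup
\end{document}
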